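# Exponential Width Is Necessary and Sufficient for Stabilization with Shallow ReLU Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time policy iteration fits a critic to the value function of a stabilizing policy and computes the next policy from the gradient of the critic. Lamperski and Salapaka proved that $m$ random ReLU neurons approximate the gradient of a smooth value function with uniform error $O((\log(m)/m)^{1/2})$, and left the reduction of the constant factor open. We show that this constant must be exponential in $nT$, where $n$ is the state dimension and $T\ge C\log n$ is the closed-loop time constant. Neither training the input parameters nor giving up accuracy helps. We construct a smooth single-input plant on which the greedy policy of every shallow ReLU critic with fewer than $e^{cnT}$ neurons traps an open set of states away from the origin. Conversely, $e^{CnT}$ random neurons suffice for every closed loop with the same Lipschitz and stability constants. For $T$ of order $\log n$, the plant needs $n^{\Omega(n)}$ neurons with one hidden layer and polynomially many with two.

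## I. Introduction

Approximate dynamic programming represents the value function of a policy by a parameterized function, called a critic. For a control-affine plant, the gradient of the critic determines an improved, or greedy, policy. Standard analyses assume that a shallow network can approximate the value function and its gradient to a prescribed tolerance [1], [2].

Lamperski and Salapaka [3], building on [4], justified this assumption for ReLU networks with random input parameters. Their error bound tends to zero with the number of neurons, but its constant is too large for practical use. They propose improving it as future work.

There are three natural ways to reduce the number of neurons. One could sharpen the analysis, train the input parameters, or ask only that the greedy policy bring the state near the origin. The last option is a substantial relaxation, since such a critic need not resemble any value function.

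The main contribution of this paper is an example showing that all three together gain at most a constant factor in the exponent. For closed loops with bounded Lipschitz constant and overshoot, dimension $n\ge12$, and time constant $T\ge C\log n$, the worst-case number of neurons is $e^{\Theta(nT)}$. The lower bound allows arbitrary real input and output parameters, and the upper bound uses the random networks of [3]. The plant itself can be modeled by small shallow networks.

The closest earlier result that we know is by Dong, Luo, and Ma [5]. They use a doubling map to build scalar discrete-time problems in which near-optimal policies need exponentially many linear pieces in the horizon. We also use expansion to create oscillations. Our bound concerns stability of a smooth flow, and its exponent is the product of the horizon and the dimension.

Sontag [6] gave a qualitative obstruction to stabilization with one hidden layer of threshold units. Ahmadi and Jungers [7] showed that the complexity of several classes of Lyapunov functions for switched linear systems cannot be bounded by dimension alone. In the positive direction, Grüne [8] obtained polynomial-size networks for systems with compositional Lyapunov functions. The depth separations in [9]–[12] bound the mean squared error for a specified target. They do not apply directly here, because stabilization imposes only inequalities on the critic, with no margin.

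Section II states and proves the bounds. Section III applies them to policy evaluation, and Section IV concludes.

## II. The Width of a Stabilizing Critic

### A. Background

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\mathcal B_R$ is the closed ball of radius $R$ about the origin. The unit sphere $\mathbb S^{n-1}$ has area $A_{n-1}$. Random variables are bold, and $j$ is the imaginary unit. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

With $\sigma(t)=\max\{t,0\}$, a *shallow network of width $m$* is a function
$$
U(x)=A(x)+\sum_{i=1}^m c_i\sigma(\alpha_i^\top x-t_i),
$$
where $A$ is affine and all parameters are arbitrary.

We consider plants $\dot x=f(x)+g(x)u$, with $f$ and $g$ continuous, and cost $\int_0^\infty(\|x_t\|^2+\frac12\|u_t\|^2)\,dt$. For a policy $\phi$, set
$$
F=f+g\phi,\qquad \ell(x)=\|x\|^2+\tfrac12\|\phi(x)\|^2 .
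$$
The value function $V_\phi$ is the integral of $\ell$ along $\dot x=F(x)$. Where it is differentiable, it satisfies $\ell+\nabla V_\phi^\top F=0$.

**Assumption 1.** There are $L,T\ge1$ such that $F$ and $\phi$ are $L$-Lipschitz on $\mathbb R^n$, both vanish at the origin, and all solutions of $\dot x=F(x)$ satisfy $\|x_t\|\le Le^{-t/T}\|x_0\|$.

Let $U$ be continuous and affine on each of finitely many full-dimensional closed polyhedra covering $\mathbb R^n$. Let $\partial U(x)$ be the convex hull of its gradients on the polyhedra containing $x$. A *greedy trajectory* is a solution of the plant whose input satisfies, for almost all $t$,
$$
u_t=-g(x_t)^\top\zeta_t,\qquad \zeta_t\in\partial U(x_t).
$$
This includes the Filippov solutions of the feedback $-g^\top\nabla U$.

The set of times spent in any one polyhedron has only countably many isolated points. Hence, for almost all $t$, we have $\frac{d}{dt}U(x_t)=\zeta^\top\dot x_t$ for every $\zeta\in\partial U(x_t)$. Along a greedy trajectory this gives
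$$
\frac{d}{dt}U(x_t)=\zeta_t^\top f(x_t)-\|u_t\|^2\le \zeta_t^\top F(x_t)+\tfrac14\|\phi(x_t)\|^2. \tag{1}
$$

The upper bounds use Lemma 3 of [3] in the following form. Suppose that $V:\mathbb R^n\to\mathbb R$ has Fourier transform $\hat V(\omega)=\int e^{-j2\pi\omega^\top x}V(x)\,dx$, and that $|\hat V(\omega)|(1+\|\omega\|^{n+3})\le\rho$. Draw $m\ge n+1$ input parameters independently and uniformly from $\mathbb S^{n-1}\times[-R,R]$. Then, with probability at least $1-\delta$, some network $U$ with these input parameters satisfies
$$
\operatorname*{ess\,sup}_{\mathcal B_R}\|\nabla U-\nabla V\|\le CnR\rho A_{n-1}\sqrt{\frac{\log(m/\delta)}{m}}. \tag{2}
$$

### B. Lower and Upper Bounds

Let $\mathcal S=\{x:1<\|x\|<2\}$. The first theorem is the main result. It is proved in Subsection II-E, after the construction and some lemmas.

**Theorem 1.** *There are absolute constants $L,c>0$ with the following property. For all integers $n\ge12$ and $k\ge2\log_2n$, the smooth single-input plant and policy of Subsection II-C satisfy Assumption 1 with $T=22k$. For every shallow network $U$ of width $m<e^{cnk}$, there is a nonempty open set $\mathcal O\subset\mathcal S$ such that:*

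1. *If a trajectory under any locally integrable input starts in $\mathcal O$ and leaves $\mathcal S$, then there are times $t_1<t_2$ with*
$$
x_t\in\mathcal S\ \text{ and }\ f(x_t)=0\ \text{ on }[t_1,t_2],\qquad x_{t_2}\ne x_{t_1},\qquad U(x_{t_2})\ge U(x_{t_1}).
$$
2. *Every greedy trajectory starting in $\mathcal O$ stays in $\mathcal S$ forever, and so has infinite cost.*

By the first statement, $U$ is not a strict Lyapunov function for any stabilizing feedback. The next theorem shows that the exponent has the right order.

**Theorem 2.** *Let Assumption 1 hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There are constants $C_0$ and $C_1$, depending only on $L$, such that the following holds with $R=C_0\sqrt T$. Draw*
$$
m\ge (e^T/\epsilon)^{C_1n}\log(2/\delta)
$$
*input parameters independently and uniformly from $\mathbb S^{n-1}\times[-R,R]$. With probability at least $1-\delta$, there is a network $U$ with these input parameters such that*
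$$
|\ell(x)+\nabla U(x)^\top F(x)|\le\tfrac12\|x\|^2\quad\text{for almost all }x\text{ with }\epsilon\le\|x\|\le R, \tag{3}
$$
*and every greedy trajectory starting in $\mathcal B_2$ reaches $\mathcal B_\epsilon$.*

### C. The Plant

The input drives the state around a loop with two gates. A high-dimensional part of the state, $z$, determines which gate is open. A register computes the answer before each gate and undoes the computation afterward, as in Bennett's reversible computation [13]. At the two rest positions between the gates, the critic must infer the answer from $z$ alone.

The first lemma constructs the register.

**Lemma 1.** *There are smooth compactly supported vector fields $G,H$ on $\mathbb R^7$ with $w^\top G(w)=w^\top H(w)=0$, a unit vector $w_0$, a smooth function $\xi$, and numbers $\lambda_k\ge2^k$ such that the flow $\Phi_t^s$ of $G+sH$ satisfies*
$$
\xi(\Phi_k^s(w_0))=\sin(\lambda_ks)\qquad(s\in\mathbb R,\ k=1,2,\dots).
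$$

*Proof.* Let $\Lambda=\begin{bmatrix}2&1\\1&1\end{bmatrix}$ act on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Identifying $(\tau+1,\vartheta)$ with $(\tau,\Lambda\vartheta)$ in $\mathbb R\times\mathbb T^2$ gives a closed smooth three-manifold. Set $G=\partial_\tau$. For $0\le\tau\le1$, set $H=\beta(\tau)\partial_{\vartheta_1}$, where $\beta$ is smooth, is supported in $(0,1)$, and has integral one.

On the fiber $\tau=0$, the time-one map of $G+sH$ is $\vartheta\mapsto\Lambda(\vartheta+se_1)$. Starting from $w_0=(0,0)$, the first angle at time $k$ is $\lambda_ks$, where $\lambda_k=\sum_{i=1}^k(\Lambda^i)_{11}\ge2^k$. Let $\xi=\sin\vartheta_1$ on this fiber.

By Whitney's theorem, the manifold embeds in $\mathbb R^6$, and hence in $\mathbb S^6$. Extend $G$, $H$, and $\xi$ smoothly to $\mathbb S^6$. Then extend them to $\mathbb R^7$ by evaluating at $w/\|w\|$ and multiplying by a radial cutoff. ∎

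Let $N=n-9$, and write
$$
x=(p,w,z)\in\mathbb R^2\times\mathbb R^7\times\mathbb R^N,\qquad p=\|p\|(\cos\theta,\sin\theta),\qquad s=\|z\|^2.
$$
Let $J$ be rotation of the plane by $\pi/2$. Fix the following smooth functions with values in $[0,1]$, none of which depends on $n$ or $k$.

- The cutoffs $\chi$ and $\chi_1$ are each a function of $\|p\|^2$ times a function of $\|x\|^2$. We require $\chi=1$ if $\|p\|\ge\frac12$ and $\|x\|\le3$, and $\chi=0$ if $\|p\|\le\frac14$ or $\|x\|\ge4$. We require $\chi_1=1$ if $\|p\|\ge\frac34$ and $\|x\|\le2$, and $\chi_1=0$ if $\|p\|\le\frac12$ or $\|x\|\ge3$.
- The function $b(\theta)$ is $\pi$-periodic. It equals $0$ on $[-0.1,0.1]$ and $1$ on $[0.4,2.6]$.
- The functions $\beta_1(\theta)$ and $\beta_2(\theta)$ are $\pi$-periodic. Modulo $\pi$, they are supported in $[0.4,1.6]$ and $[1.9,2.6]$, and equal $1$ on $[0.5,1.5]$ and $[2,2.5]$, respectively.
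- The function $o(t)$ equals $1$ for $t\le0$ and $0$ for $t\ge\frac14$.
- The policy $\phi$ is a function of $p$. It equals $0$ for $\|p\|\le\frac18$ and $1$ for $\|p\|\ge\frac14$.

With $\Xi=\xi(w)\operatorname{sign}(\sin\theta)$, define
$$
\gamma=1-\chi_1\cdot\bigl(1-\beta_1(\theta)o(\Xi)\bigr),\qquad \nu=\beta_2(\theta)o(\Xi),
$$
$$
Y=\chi\cdot\Bigl(k^{-1}Jp,\ \ b'(\theta)\bigl(G(w)+sH(w)\bigr),\ \ 0\Bigr).
$$
The plant is
$$
f=\nu Y-\bigl(\gamma p,\ (1-\chi)w,\ (1-\chi)z\bigr),\qquad g=(1-\nu)Y. \tag{4}
$$
These fields are smooth, because $\chi$ and $\chi_1$ vanish near $p=0$, and $\beta_1$ and $\beta_2$ vanish near $\sin\theta=0$.

An open gate consists of a damped stretch, where $\gamma=1$, followed by a one-way stretch, where $\nu=1$. A closed gate has neither.

### D. Technical Lemmas

**Lemma 2.** *Under every input, $\|p_t\|$, $\|w_t\|$, and $\|z_t\|$ are nonincreasing. The policy $\phi$ satisfies Assumption 1 with an absolute constant $L$ and $T=22k$. Under this policy, if $\|x_0\|<4$, then $\|p_t\|\le\frac14$ for $t\ge22k$.*

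*Proof.* The first claim holds because each block of $Y$ is orthogonal to the corresponding block of $x$. Since $\phi Y=Y$,
$$
F=Y-\bigl(\gamma p,\ (1-\chi)w,\ (1-\chi)z\bigr).
$$
Outside $\mathcal R=\{\|p\|>\frac14,\ \|x\|<4\}$, we have $F(x)=-x$. On $\mathcal B_4$, the map $x\mapsto(p,w,s)$ is $8$-Lipschitz. Apart from the factor $1/k$, all coefficients in $F$ are fixed smooth functions of $(p,w,s)$. Thus the Lipschitz constant of $F$ is bounded independently of $n$ and $k$.

We have $\frac{d}{dt}\|p\|=-\gamma\|p\|$, so a trajectory spends time at most $\log16<3$ in $\mathcal R\cap\{\gamma=1\}$. The rest of $\mathcal R$ lies in $\{\|p\|>\frac12,\ \|x\|<3\}$. By monotonicity, the times spent in this last set form an interval.

On that interval $\chi=1$. So $z$ is constant, $\dot\theta=1/k$, and
$$
w_t=\Phi^s_{k(b(\theta_t)-b(\theta_{t_0}))}(w_{t_0})
$$
for any two of its times $t,t_0$. In particular, $w_t$ takes the same value whenever $b(\theta_t)=1$. It follows that $\Xi\le0$, and so $\gamma=1$, on at least one of the arcs $[0.5,1.5]$ and $\pi+[0.5,1.5]$.

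Each full turn therefore includes time at least $k\ge1$ with $\gamma=1$. There are fewer than three turns, so the total time in $\mathcal R$ is at most $6\pi k+3\le T$. This gives the last claim, as well as
$$
\|x_t\|\le\min\{1,e^{T-t}\}\|x_0\|\le e^{1-t/T}\|x_0\|.\qquad∎
$$

The next three lemmas show that a small network cannot tell which gate is open. The difficulty is that its parameters are unrestricted, so correct signs imply no margin. We will find a large convex set on which a local average of the network has a margin automatically.

Let $v$ be a shallow network on $\mathbb R^N$, with $N\ge3$. Let $Q\ge\max\{N,1000\}$ be an upper bound on its width, and set $r=Q^{-3}$. Write $X\lesssim X'$ if $X\le Q^CX'$.

Let $\mu$ be the uniform probability measure on $\mathcal B_1$. The density of a coordinate under $\mu$ is at most $N$, so a slab of width $t$ has measure at most $Nt$. Let $\mathsf M_{r'}v(y)$ be the mean of $v$ on $y+\mathcal B_{r'}$, and set $M(y)=\mathsf M_r|v|(y)$. For an affine function $h$, set $\|h\|=\|\nabla h\|+|h(0)|$.

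We use a Fourier norm, in the spirit of [14]. For a continuous function $\varphi$, define
$$
\|\varphi\|_*=\sup_\varrho\left|\int\varphi\,d\varrho\right|.
$$
The supremum is over *admissible* measures: complex measures on $\mathcal B_2$ with $|\int e^{j\omega^\top y}d\varrho(y)|\le1$ for all $\omega$. We need three properties.

- We have $\sup_{\mathcal B_2}|\varphi|\le\|\varphi\|_*$, since point masses are admissible.
- We have $\|\varphi_1\varphi_2\|_*\le\|\varphi_1\|_*\|\varphi_2\|_*$, since the Fourier transform of $\varphi_2\varrho$ is bounded by $\|\varphi_2\|_*$.
- If $\|\alpha\|=1$, and a function $\varphi$ on $[-3,3]$ is bounded by $K$ and $K$-Lipschitz, then $\|\varphi(\alpha^\top\cdot)\|_*\le CK$. Indeed, after a cutoff, $\varphi$ lies in $H^1(\mathbb R)$ and has an integrable Fourier transform. In particular, $\|h\|_*\le C\|h\|$ for affine $h$.

Next we group the neurons. On $\mathcal B_3$, write $v$ as an affine function plus $\sum_ic_i\sigma(h_i)$, where $\|\nabla h_i\|=1$, $\|h_i\|\le4$, and the zero sets of the $h_i$ are distinct. The identity $\sigma(-t)=\sigma(t)-t$ allows us to change the sign of any $h_i$. Join $i$ and $l$ when $\min_\pm\|h_i\pm h_l\|<Q^{-8}$, and call the connected components *clusters*.

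In each cluster $\mathcal C$, choose a member $h_{\mathcal C}$, with gradient $e$. After changing signs, every member is within $Q^{-7}$ of $h_{\mathcal C}$. Divide each $h_i$ by $e^\top\nabla h_i\in[1-Q^{-7},1]$, and adjust $c_i$ accordingly. Then
$$
e^\top\nabla h_i=1,\qquad \|\nabla h_i\|\le2,\qquad \|h_i-h_l\|\le Q^{-6}\qquad(i,l\in\mathcal C), \tag{5}
$$
$$
\|h_l-\beta h_i\|\ge Q^{-8}/5\qquad(i\in\mathcal C,\ l\notin\mathcal C,\ \beta\in\mathbb R). \tag{6}
$$
To check (6), work before the division. If the left side equals $\eta$, then $\bigl||\beta|-1\bigr|\le\eta$, so $\min_\pm\|h_l\pm h_i\|\le5\eta$. The division only enlarges $h_l$.

Set $v_{\mathcal C}=\sum_{i\in\mathcal C}c_i\sigma(h_i)$. The next lemma controls this entire cluster by the size of $v$ near any one point of its hyperplane. It is a local $L_1$ relative of the cancellation estimate of Zhu and Ren [12], which also combines restrictions to lines with second-order expansions in the parameters.

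**Lemma 3.** *If $y\in\mathcal B_1$ and $|h_{\mathcal C}(y)|\le r/(4N)$, then $\|\mathsf M_{r'}v_{\mathcal C}\|_*\lesssim M(y)$ for all $r'\in[r/2,r]$.*

*Proof.* We first bound two moments of any isolated group of neurons. We then combine the groups by a telescoping sum, and finally pass to the Fourier norm.

*Step 1.* Let $i_0\in I\subset\mathcal C$ and $0<\Delta\le Q^{-6}$. Suppose that $\|h_i-h_{i_0}\|\le Q\Delta$ for $i\in I$, and that $\|h_i-h_l\|\ge\Delta$ for $i\in I$ and $l\in\mathcal C\setminus I$. With $h_I=\sum_{i\in I}c_i(h_i-h_{i_0})$, we claim that
$$
\Bigl|\sum_{i\in I}c_i\Bigr|\lesssim\frac{M(y)}{\Delta^2},\qquad \|h_I\|\lesssim\frac{M(y)}{\Delta}. \tag{7}
$$

Let $\mathbf d$ be uniform in the ball of radius $r(1-1/N)$ in $e^\perp$. The points $y+\mathbf d+\tau e$ with $|\tau|\le r/N$ lie in $y+\mathcal B_r$. Comparing volumes gives
$$
\mathbb E\int_{-r/N}^{r/N}|v(y+\mathbf d+\tau e)|\,d\tau\le6rM(y)\le M(y). \tag{8}
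$$
For any affine $h$ with $e^\top\nabla h=0$, we also have
$$
\mathbb P\bigl(|h(y+\mathbf d)|<Q^{-7}\|h\|\bigr)\le16NQ^{-7}/r\le16Q^{-3}. \tag{9}
$$
Indeed, if $\|\nabla h\|\le\|h\|/4$, then $|h|\ge\|h\|/4$ on $\mathcal B_2$. Otherwise, the event confines $\mathbf d$ to a slab of width at most $8Q^{-7}$.

Apply (9) to $h_I$ and to all the functions $h_{il}=h_l-(e^\top\nabla h_l)h_i$, where $i\in I$ and $l\notin I$. By the hypothesis and (6), $\|h_{il}\|\ge Q^{-3}\Delta$. A union bound and Markov's inequality give a value $d$ for which none of these events occurs and the integral in (8) is at most $2M(y)$.

On the line $y+d+\tau e$, neuron $i\in I$ has its kink at $\tau_i=-h_i(y+d)$. By (5), $|\tau_i|\le r/(2N)$. At that point, each $h_l$ with $l\notin I$ equals $h_{il}(y+d)$, which has magnitude at least $\Delta'=Q^{-10}\Delta$. So $h_l$ has no zero on the line at distance less than $\Delta'/2$ from $\tau_i$.

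Choose a smooth function $\eta(\tau)$ that equals one near every $\tau_i$, $i\in I$, and is supported within $\Delta'/4$ of these points. By mollifying an indicator, we can arrange $|\eta'|\le C/\Delta'$ and $|\eta''|\le C/\Delta'^2$. Near the support of $\eta$, the second derivative of $v$ along the line is $\sum_{i\in I}c_i\delta_{\tau_i}$. Therefore
$$
\sum_{i\in I}c_i=\int v\,\eta''\,d\tau,\qquad
-h_I(y+d)=\sum_{i\in I}c_i(\tau_i-\tau_{i_0})=\int v\,\bigl((\tau-\tau_{i_0})\eta\bigr)''\,d\tau .
$$
On this support, $|\tau|<r/N$ and $|\tau-\tau_{i_0}|\le3Q\Delta$. Since $\|h_I\|\le Q^7|h_I(y+d)|$, both bounds in (7) follow.

*Step 2.* Consider the convex set of affine functions $h$ with $e^\top\nabla h=1$ and $\|h-h_{\mathcal C}\|\le1$. Let $\Psi$ be a $C^2$ function on it whose values and first two derivatives have norm $\lesssim1$. We claim that
$$
\Bigl|\sum_{i\in\mathcal C}c_i\Psi(h_i)\Bigr|\lesssim M(y). \tag{10}
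$$

Start with the singleton subsets of $\mathcal C$. Repeatedly merge two closest groups, where distance is the minimum of $\|h_i-h_l\|$ over their members. Each group has a representative, and a union inherits one from its two parts. Let $P_I$ be the first-order Taylor polynomial of $\Psi$ at the representative of $I$, and set $\Sigma(I)=\sum_{i\in I}c_iP_I(h_i)$. The sum of $\Sigma$ over the singletons is the sum in (10).

Suppose that $I$ and $I'$ merge at distance $\Delta$, and that the representative of $I'$ is kept. Merging distances are nondecreasing, so $I\cup I'$ has diameter at most $Q\Delta$. Also, $I$ is at distance at least $\Delta$ from the rest of $\mathcal C$. Thus (7) applies, with $i_0$ the representative of $I$.

By Taylor's theorem, the affine map $D=P_I-P_{I'}$ satisfies $|D(h_{i_0})|\lesssim\Delta^2$, and its linear part $D'$ has norm $\lesssim\Delta$. Hence
$$
|\Sigma(I)+\Sigma(I')-\Sigma(I\cup I')|=\Bigl|D(h_{i_0})\sum_{i\in I}c_i+D'h_I\Bigr|\lesssim M(y).
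$$
There are fewer than $Q$ merges. At the end, (7) with $I=\mathcal C$ and $\Delta=Q^{-6}$ gives $|\Sigma(\mathcal C)|\lesssim M(y)$. This proves (10).

*Step 3.* For an admissible $\varrho$, take $\Psi(h)=\int\mathsf M_{r'}(\sigma\circ h)\,d\varrho$. We have
$$
\mathsf M_{r'}(\sigma\circ h)=\|\nabla h\|\,\bar\sigma\bigl(h/\|\nabla h\|\bigr),
$$
where $\bar\sigma$ is $\sigma$ convolved with the density of one coordinate of a uniform point in $\mathcal B_{r'}$. This density equals $\bar\sigma''$ and is proportional to $(1-t^2/r'^2)_+^{(N-1)/2}$. Since $N\ge3$, its supremum and Lipschitz constant are $\lesssim1$.

Here $1\le\|\nabla h\|\le2$. So each derivative in $h$ of order at most two, taken in unit directions, is a sum of boundedly many terms of the following kind: one of $\bar\sigma,\bar\sigma',\bar\sigma''$ evaluated at $h/\|\nabla h\|$, times at most two affine functions of bounded norm. By the properties of $\|\cdot\|_*$, every such term has Fourier norm $\lesssim1$. Thus (10) applies to $\Psi$. Taking the supremum over $\varrho$ proves the lemma. ∎

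**Lemma 4.** *There are a convex set $S\subset\mathcal B_1$ with $\mu(S)\ge Q^{-6}$ and a continuous real function $\tilde v$ with $\|\tilde v\|_*\lesssim1$ that have the following property. For every $y\in S$ and either sign, if $\pm v>0$ almost everywhere on $y+\mathcal B_r$, then $\pm\tilde v(y)\ge1$.*

*Proof.* Give each cluster the weight
$$
W_{\mathcal C}=\inf\{M(y):y\in\mathcal B_1,\ |h_{\mathcal C}(y)|\le r/(4N)\},
$$
with $\inf\emptyset=\infty$. Start with $K=\mathcal B_1$, and process the clusters in decreasing order of weight. For the current cluster, let $K^\pm=K\cap\{\pm h_{\mathcal C}\ge4r\}$. If both sets have measure at least $1/(4Q)$, stop. Otherwise, replace $K$ by the larger one and call the cluster *removed*. Each removal costs measure at most $1/(4Q)+8Nr\le1/(2Q)$.

If all clusters are removed, take $S=K$, so that $\mu(S)\ge\frac12$.

If the process stops at $\mathcal C$, take $S=K\cap\{|h_{\mathcal C}|\le r/(4N)\}$. By the Brunn–Minkowski inequality, the density of $h_{\mathcal C}$ under $\mu|_K$ is quasiconcave. Its support has length at most two, so it reaches $1/(8Q)$ on both sides of $(-4r,4r)$. It is therefore at least $1/(8Q)$ in between, and $\mu(S)\ge r/(16NQ)\ge Q^{-6}$.

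Let $W=\inf_SM$. By the ordering and the choice of $S$, every remaining cluster has weight at most $W$. Let $v'$ be the sum of their functions $v_{\mathcal C}$. Lemma 3 gives
$$
\|\mathsf M_{r'}v'\|_*\lesssim W\qquad(r/2\le r'\le r). \tag{11}
$$
By (5), each $h_i$ in a removed cluster has constant sign on $S+\mathcal B_r$. So $v=A+v'$ on that set, for a single affine function $A$.

To bound $A$, take $y\in S$, $\|y'-y\|\le r/N$, and $r'=r(1-1/N)$. Then $y'+\mathcal B_{r'}\subset y+\mathcal B_r$, and the ratio of the volumes is at most four. With (11), this gives
$$
|A(y')|\le|\mathsf M_{r'}v(y')|+|\mathsf M_{r'}v'(y')|\lesssim M(y).
$$
This holds on a ball of radius $r/N\ge Q^{-4}$, so $\|A\|\lesssim M(y)$. Taking the infimum over $y$ gives $\|A\|\lesssim W$.

The function $\bar v=A+\mathsf M_rv'$ thus satisfies $\|\bar v\|_*\lesssim W$, and it equals $\mathsf M_rv$ on $S$. At any point $y$ as in the statement, $\pm\bar v(y)=M(y)$, which is positive and at least $W$. If $W>0$, take $\tilde v=\bar v/W$. If $W=0$, then $\bar v=0$ on $S$, so there are no such points and $\tilde v=0$ works. ∎

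The last lemma completes the argument with a continuous version of the discrepancy method for threshold circuits [15].

**Lemma 5.** *Let $N\ge3$ and $\lambda\ge100$. Suppose that a shallow network $v$ of width $m$ satisfies $v(z)\sin(\lambda\|z\|^2)>0$ for almost all $z\in\mathbb R^N$ with $\|z\|<\frac54$ and $|\sin(\lambda\|z\|^2)|>\frac12$. Then*
$$
m\ge\max\left\{25,\ \left(\frac{\lambda}{\pi N}\right)^{cN}\right\}.
$$

*Proof.* On almost every ray from the origin, $v$ changes sign at least $\lambda/\pi-3/2$ times. It has at most $m$ kinks on the ray, so $m\ge\lambda/\pi-5/2\ge\lambda/4\ge25$. We may now assume that $\lambda>\pi N$. Apply Lemma 4 with $Q=48m$, which satisfies $12\lambda\le Q\le m^3$.

Let $\psi(t)=\operatorname{sign}(\sin t)\,\sigma(|\sin t|-\frac34)$. For $y\in\mathcal B_1$ and $z\in y+\mathcal B_r$, the numbers $\lambda\|z\|^2$ and $\lambda\|y\|^2$ differ by at most $3\lambda r\le\frac14$. So the hypothesis and Lemma 4 give
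$$
\psi(\lambda\|y\|^2)\,\tilde v(y)\ge|\psi(\lambda\|y\|^2)|\qquad(y\in S). \tag{12}
$$

Let $\mathbf y_1,\mathbf y_2$ be independent and uniform on $S$. By convexity, $\mathbf y=(\mathbf y_1+\mathbf y_2)/2$ lies in $S$. For a nonzero integer $l$, the phase $l\lambda\|\mathbf y\|^2+\omega^\top\mathbf y$ is the sum of a function of $\mathbf y_1$, a function of $\mathbf y_2$, and $l\lambda\,\mathbf y_1^\top\mathbf y_2/2$.

By Plancherel's theorem, the operator on $L_2(\mathbb R^N)$ with kernel $e^{jl\lambda y_1^\top y_2/2}$ has norm $(4\pi/(|l|\lambda))^{N/2}$. Also, $\mathcal B_1$ contains a cube of volume $(4/N)^{N/2}$. Thus, for all $\omega$,
$$
\left|\mathbb E\,e^{j(l\lambda\|\mathbf y\|^2+\omega^\top\mathbf y)}\right|\le\frac{(4\pi/\lambda)^{N/2}}{\operatorname{vol}(S)}\le Q^6\left(\frac{\pi N}{\lambda}\right)^{N/2}=:\varepsilon. \tag{13}
$$

Both $\psi$ and $|\psi|$ are periodic and Lipschitz, so their Fourier series converge absolutely. The first has mean zero, and the second has mean $c_0>0$. By (13), the law of $\mathbf y$ weighted by $\psi(\lambda\|y\|^2)$ has Fourier transform bounded by $C\varepsilon$. Combining this with (12),
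$$
c_0-C\varepsilon\le\mathbb E|\psi(\lambda\|\mathbf y\|^2)|\le\mathbb E\bigl[\psi(\lambda\|\mathbf y\|^2)\tilde v(\mathbf y)\bigr]\le C\varepsilon\|\tilde v\|_*.
$$
Hence $(\lambda/(\pi N))^{N/2}\le Q^C\le m^{3C}$. ∎

### E. Proof of Theorem 1

Lemma 2 verifies Assumption 1. By Lemma 1 and continuity, $(1,w_0)$ has an open neighborhood $\mathcal N\subset\mathbb R\times\mathbb R^7$ whose points $(p_0,w)$ satisfy
$$
p_0>\tfrac34,\qquad 1<p_0^2+\|w\|^2<2.4,\qquad \sup_{0\le s\le2}|\xi(\Phi_k^s(w))-\sin(\lambda_ks)|\le\tfrac14 .
$$
Define
$$
\Omega_\pm=\mathcal N\times\{z:\|z\|<\tfrac54,\ \pm\sin(\lambda_k\|z\|^2)>\tfrac12\},
$$
$$
v(p_0,w,z)=U\bigl((p_0,0),w,z\bigr)-U\bigl((-p_0,0),w,z\bigr).
$$

Suppose that $v>0$ almost everywhere on $\Omega_+$ and $v<0$ almost everywhere on $\Omega_-$. By Fubini's theorem, Lemma 5 applies to $v(p_0,w,\cdot)$ for some $(p_0,w)$. This network has width at most $2m$. Since $2^k\ge n^2\ge144$, we have $\lambda_k/(\pi N)\ge2^{k/4}$, and also $N\ge n/4$. So $2m\ge\max\{25,2^{cnk/16}\}$. This is impossible when the constant in Theorem 1 is small enough.

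The sets $\{v\le0\}$ and $\{v\ge0\}$ are finite unions of polyhedra. It follows that $v\le0$ on a nonempty open subset of $\Omega_+$, or that $v\ge0$ on a nonempty open subset of $\Omega_-$. We treat the first case and call the subset $\mathcal O'$. The second case is the same after adding $\pi$ to all angles.

For $(p_0,w,z)\in\mathcal O'$, consider the loop
$$
\Gamma(\theta)=\bigl(p_0(\cos\theta,\sin\theta),\ \Phi^s_{kb(\theta)}(w),\ z\bigr).
$$
It lies in $\mathcal S$. On it, $\chi=\chi_1=1$ and $\Gamma'=kY(\Gamma)$. Where $b=1$, we have $\Xi\ge\frac14$ on the upper half of the loop and $\Xi\le-\frac14$ on the lower half. Consequently,
$$
\gamma=0\ \text{ on }[2-\pi,\pi],\qquad \nu=0\ \text{ on }[0,\pi],\qquad \nu=1\ \text{ on }[2-\pi,\,2.5-\pi]. \tag{14}
$$

Let $\mathcal O$ consist of the points $\Gamma(\theta)$ with $-0.1<\theta<0$, over all these loops. Since $b=0$ at these angles, $\mathcal O$ is open.

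By (4), (14), and uniqueness of solutions for a given input, a trajectory from $\mathcal O$ satisfies
$$
x_t=\Gamma(\theta_t),\qquad k\dot\theta_t=\nu+(1-\nu)u_t,
$$
for as long as $\theta_t\in[2-\pi,\pi]$. It cannot reach the left endpoint, because $\dot\theta_t=1/k$ on $[2-\pi,2.5-\pi]$.

If the trajectory leaves $\mathcal S$, there is therefore a first time $t_2$ with $\theta_{t_2}=\pi$. Let $t_1$ be the last earlier time with $\theta_{t_1}=0$. By (14), $f(x_t)=0$ on $[t_1,t_2]$. Moreover,
$$
U(x_{t_2})-U(x_{t_1})=-v(p_0,w,z)\ge0.
$$
This proves the first statement.

If this trajectory were greedy, (1) would give $0\le U(x_{t_2})-U(x_{t_1})=-\int_{t_1}^{t_2}u_t^2\,dt$. The input and the drift would then both vanish on $[t_1,t_2]$, contradicting $x_{t_2}\ne x_{t_1}$. This proves the second statement. ∎

### F. Proof of Theorem 2

Constants in this proof may depend on $L$. We truncate the value function in time, smooth it, and apply (2).

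Set $T'=T\log(2L\sqrt{1+L^2})$ and $V(x_0)=\int_0^{T'}\ell(x_t)\,dt$, where $\dot x=F(x)$. Assumption 1 and Grönwall's inequality give
$$
c\|x\|^2\le V(x)\le CT\|x\|^2.
$$
Choose $C_0$ so that $\min_{\|x\|=R}V\ge\max_{\mathcal B_2}V+2$. The flow up to time $T'$ is $e^{LT'}$-Lipschitz, so $V$ is $e^{CT}$-Lipschitz on $\mathcal B_{R+2}$. At its points of differentiability,
$$
0\le\ell(x_0)+\nabla V(x_0)^\top F(x_0)=\ell(x_{T'})\le\tfrac14\|x_0\|^2. \tag{15}
$$

Multiply $V$ by a $1$-Lipschitz cutoff that equals one on $\mathcal B_{R+1}$ and vanishes outside $\mathcal B_{R+2}$. The result, $V_0$, is globally $e^{CT}$-Lipschitz. For $x\in\mathcal B_R$ and almost all $y\in\mathbb R^n$,
$$
|\ell(x)+\nabla V_0(y)^\top F(x)|\le\tfrac14\|x\|^2+e^{CT}\|y-x\|.
$$
For $\|y-x\|\le1$, this follows from (15) and the Lipschitz bounds on $F$ and $\ell$. Otherwise it holds because the left side is at most $e^{CT}$.

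Let $V_h(x)=\mathbb E\,V_0(x+h\mathbf d)$, where $\mathbf d$ is standard Gaussian and $h=\epsilon^2e^{-C'T}/\sqrt n$. For $C'$ large enough, we obtain on $\mathcal B_R$
$$
|V_h-V|\le\tfrac14,\qquad |\ell+\nabla V_h^\top F|\le\tfrac14\|x\|^2+\tfrac18\epsilon^2. \tag{16}
$$
Since $|\hat V_h(\omega)|\le\|V_0\|_{L_1}e^{-2\pi^2h^2\|\omega\|^2}$, the bound (2) applies to $V_h$ with
$$
\rho=e^{CT}(R+2)^nA_{n-1}\left(1+\bigl(\sqrt{n+3}/h\bigr)^{n+3}\right).
$$
Stirling's formula gives $A_{n-1}^2\le(C/n)^n$, which cancels the factor $n^n$ in the last term. Thus $\rho A_{n-1}\le(e^T/\epsilon)^{Cn}$.

For $C_1$ large enough, (2) therefore provides, with probability at least $1-\delta$, a network with $\|\nabla U-\nabla V_h\|\le\epsilon^2/(8LR)$ almost everywhere on $\mathcal B_R$. Choose its constant term so that $U(0)=V_h(0)$. Then (16) implies (3), and $|U-V|\le\frac12$ on $\mathcal B_R$.

Where $\epsilon<\|x\|<R$, inequality (3) extends to every $\zeta\in\partial U(x)$ by continuity and convexity. By (1), $U$ decreases at rate at least $\epsilon^2/2$ along greedy trajectories in this region. A trajectory from $\mathcal B_2$ cannot leave the region through $\|x\|=R$, where $U$ exceeds its initial value. It cannot stay forever, since $U$ is bounded there. So it reaches $\mathcal B_\epsilon$. ∎

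## III. Application to Policy Evaluation

Throughout this section, the plant and policy are those of Theorem 1.

### A. The Constant in the Error Bound

By Lemma 2, a closed-loop trajectory with $\|x_0\|<4$ satisfies $\dot x=-x$ and $\phi=0$ after time $23k$. Hence
$$
V_\phi(x_0)=\int_0^{23k}\ell(x_t)\,dt+\tfrac12\|x_{23k}\|^2, \tag{17}
$$
which is smooth. After a cutoff outside $\mathcal B_2$, it meets the smoothness assumption of [3]. That paper then gives a constant $\kappa$ such that, for $m\ge n+1$ and with probability at least $1-\delta$, the function and gradient errors on $\mathcal B_2$ are at most
$$
\kappa\,\frac{\sqrt{\log(1/\delta)}+\sqrt{\log m}}{\sqrt m}. \tag{18}
$$

**Corollary 1.** *For every shallow network $U$ of width $m<e^{cnk}$, there is a subset of $\mathcal S$ of positive measure on which*
$$
\ell+\nabla U^\top F\ge\ell\qquad\text{and}\qquad\|\nabla U-\nabla V_\phi\|\ge1/L.
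$$
*Once $nk$ exceeds an absolute constant, any bound of the form (18) requires $\kappa\ge e^{cnk/3}$, however the input parameters are chosen.*

*Proof.* Suppose that $\nabla U^\top F<0$ almost everywhere on $\mathcal S$. The closed-loop flow maps are diffeomorphisms. By Fubini's theorem, $U$ then decreases strictly along almost every trajectory while it is in $\mathcal S$. All closed-loop trajectories leave $\mathcal S$, so this contradicts the first statement of Theorem 1.

Thus $\nabla U^\top F\ge0$ on a set of positive measure. There, $(\nabla U-\nabla V_\phi)^\top F\ge\ell\ge\|x\|^2$, while $\|F\|\le L\|x\|$. This proves both inequalities. For the last claim, take $\delta=\frac12$ and $m=\lceil e^{cnk}\rceil-1$ in (18). ∎

In particular, below this width, no network has a smaller uniform relative Bellman residual than $U=0$.

### B. A Critic with Two Hidden Layers

On $\mathcal B_2$, the cutoffs in (4) depend only on $p$, and $s=\sum_iz_i^2$ enters linearly. Each coordinate of $f$ and $g$ is therefore a sum of at most $n$ functions of ten variables, whose derivatives are bounded independently of $n$ and $k$. Applying (2) to each summand shows that shallow networks of width $(n/\epsilon)^C$ model the plant on $\mathcal B_2$ to accuracy $\epsilon$. For the critic, a second hidden layer removes the exponential dependence on dimension.

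**Proposition 1.** *For $\epsilon\in(0,1)$, there is a ReLU network $U$ with two hidden layers and at most $(ne^k/\epsilon)^C$ neurons such that $|U-V_\phi|\le\epsilon$ and $\|\nabla U-\nabla V_\phi\|\le\epsilon$ almost everywhere on $\mathcal B_3$. If $\epsilon\le1/(2L)$, then all its greedy trajectories from $\mathcal B_2$ reach $\mathcal B_1$.*

*Proof.* The variables $\Pi(x)=(p,w,s)$ obey a smooth closed-loop system on $\mathbb R^{10}$, with $\dot s=-2(1-\chi)s$. Every ball about the origin is forward invariant for this system. On the ball of radius $11$, its derivatives of each fixed order are bounded independently of $n$ and $k$.

Formula (17) gives $V_\phi=\tilde V\circ\Pi$ on $\mathcal B_3$, where $\tilde V$ is defined by the same formula for the reduced system. Grönwall's inequality, applied successively to the variational equations, bounds the derivatives of $\tilde V$ up to order $14$ by $e^{Ck}$ on the ball of radius $11$. Apply (2) in dimension ten to a cutoff of $\tilde V$. This gives a shallow network $\tilde U$ of width $(e^k/\epsilon)^C$ such that $\tilde U-\tilde V$ is $(\epsilon/50)$-Lipschitz on the ball of radius $10$.

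Replace each $z_i^2$ in $\Pi$ by its piecewise linear interpolant on a grid of mesh $\eta$ containing zero. The resulting map $\tilde\Pi$ uses $O(n/\eta)$ neurons. Almost everywhere on $\mathcal B_3$,
$$
\|D\tilde\Pi-D\Pi\|\le\eta\sqrt n,\qquad \|\tilde\Pi-\Pi\|\le3\eta\sqrt n.
$$
Take $\eta=\epsilon e^{-C'k}/\sqrt n$ with $C'$ large. Then $\tilde\Pi$ is $7$-Lipschitz on $\mathcal B_3$ and maps it into the ball of radius $10$. For $U=\tilde U\circ\tilde\Pi$, we have
$$
U-V_\phi=(\tilde U-\tilde V)\circ\tilde\Pi+(\tilde V\circ\tilde\Pi-\tilde V\circ\Pi),
$$
which has Lipschitz constant at most $7\epsilon/50+e^{Ck}\eta\sqrt n\le\epsilon/3$. Matching values at the origin gives both error bounds.

If $\epsilon\le1/(2L)$, then (1) gives $\frac{d}{dt}U(x_t)\le-\frac12$ along greedy trajectories with $1\le\|x_t\|\le2$. By Lemma 2 they remain in $\mathcal B_2$, so they reach $\mathcal B_1$. ∎

For $k=\lceil2\log_2n\rceil$, a greedy policy that steers $\mathcal B_2$ into $\mathcal B_1$ thus requires a critic with $n^{\Omega(n)}$ neurons in one hidden layer, while $n^{O(1)}$ neurons suffice in two.

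## IV. Conclusion

For exponentially stable closed loops with time constant $T\ge C\log n$, the worst-case width of a shallow ReLU critic that brings the state near the origin is $e^{\Theta(nT)}$. The random networks of [3] attain this order in the exponent, and no choice of input parameters improves it. Practical bounds for policy evaluation must therefore use more depth, or more structure than smoothness and exponential stability.

The constants in the two exponents are not matched, and we have not bounded the measure of the trapped set from below. The construction also relies on cutoffs that vanish on open sets, so it leaves open whether polynomial plants can require the same width.
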